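\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm}

\DeclareMathOperator{\pty}{pty}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\even}{even}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A countdown proof of correctness of the quasi-polynomial time algorithm for parity games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The algorithm of Calude, Jain, Khoussainov, Li and Stephan~\cite{calude} reduces a finite parity game to a reachability game on statistics. We give a simpler, self-contained proof that this reduction, as formulated by Gimbert and Ibsen-Jensen~\cite{gij}, is correct. The hard direction comes from one observation: if the binary counter held in the statistic is positive, then it was smaller by one at some earlier date, and the largest priority seen since that date is even.
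\end{abstract}

\paragraph*{Parity games}
Let $(V,E)$ be a finite directed graph in which every node has a successor. Each node $v$ belongs to one of two players, Anke and Boris, and carries a priority $\pty(v)\in 1\ldots M$. From a given starting node $v_0$ the players build an infinite path $v_0,v_1,\ldots$, the \emph{play}, in which the owner of $v_t$ chooses $v_{t+1}$. We write $c_t=\pty(v_t)$. The play is won by Anke if $\limsup_t c_t$ is even and by Boris if it is odd. A player \emph{wins the parity game} if, for some strategy of that player, all plays consistent with it are won by that player. A strategy is \emph{positional} if its choice depends only on the current node.

In~\cite{calude,gij} nodes have no owners and the players take turns. This is the special case where the set of nodes is $V\times\{\text{Anke},\text{Boris}\}$, the second component saying who moves.

\paragraph*{Statistics}
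Fix an integer $k\geq 0$ such that
\[
2^k>\text{the number of nodes of even priority.}
\]
This covers every $k$ allowed in~\cite{gij}, where $2^k$ exceeds the size of $V\times\{\text{Anke},\text{Boris}\}$.

A \emph{statistic} is a non-decreasing partial function $f:0\ldots k\to 1\ldots M$. We write $\dom(f)$ for its domain and $\even(f)$ for the set of indices where it is defined and even. To \emph{insert} $c$ at index $j$ is to set entry $j$ to $c$, erase the entries below $j$ and keep those above $j$. A statistic $f$ with $k\notin\dom(f)$ is \emph{updated} by a priority $c$ in two steps.
\begin{itemize}
\item \textbf{Rule I.} For even $c$, insert $c$ at the least index outside $\even(f)$.
\item \textbf{Rule II.} If some entries are now smaller than $c$, insert $c$ at the highest index holding such an entry.
\end{itemize}
When both rules act, the second insertion is at a higher index and erases the first. So an update amounts to at most one insertion, and to exactly one when $c$ is even. This insertion, at index $j$ say, has one of two types:
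\begin{itemize}
\item \emph{type I} (made by rule I): $c$ is even and $j$ is the least index outside $\even(f)$;
\item \emph{type II} (made by rule II): $j\in\dom(f)$ and $f(j)<c$.
\end{itemize}
Rule II also guarantees that
\begin{equation}\label{eq:above}
\text{after an update by $c$, every entry is at least $c$.}
\end{equation}
In particular the result is again non-decreasing.

A play determines statistics $f_0,f_1,\ldots$, where $f_0$ is empty and the \emph{update at date $t$} turns $f_t$ into $f_{t+1}$ using $c_t$. The sequence stops if $k$ enters the domain, and we then say that the play \emph{reaches $k$}. Anke \emph{wins the statistics game} if she can force the play to reach $k$.

\paragraph*{Earlier proofs}
Calude et al.~\cite{calude} attach to each entry $j$ a witness made of $2^j$ dates. They maintain an invariant on the whole family of witnesses, which are concatenated or modified at each insertion. Fearnley et al.~\cite{fearnley} and Dell'Erba and Schewe~\cite{dellerba} follow this plan, and Boja\'nczyk and Czerwi\'nski~\cite{toolbox} carry it out in the language of automata. Counting only the nodes of even priority is borrowed from~\cite{fearnley}.

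The closest proof is that of Gimbert and Ibsen-Jensen~\cite{gij}. From them we take the counter value and the idea of cutting the play, from the end backwards, at type I insertions. Their Lemma~5 already considers the last such insertion at a given index. To show that each piece has an even maximum, they suppose that it is odd and analyse how the counter would fall and then recover. The new step here is to read this maximum off the statistic: it is the even entry of lowest index. As a result, Lemma~\ref{lem:down} below replaces their Lemmas~4, 5 and~8, their Corollary~6 and their two claims, and no family of witnesses is needed. Lemmas~\ref{lem:reach} and~\ref{lem:pos} use known arguments, written out for completeness.

\section{Correctness of the reduction}

\begin{theorem}[Calude et al., in the form of {\cite[Theorem~1]{gij}}]\label{theo:main}
Consider a finite parity game with fewer than $2^k$ nodes of even priority. Anke wins it if and only if she wins the associated statistics game.
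\end{theorem}

A strategy with which Anke wins the parity game also wins the statistics game, by the following lemma (compare~\cite[Lemma~2]{gij} and~\cite{toolbox}).

\begin{lemma}\label{lem:reach}
If $c=\limsup_t c_t$ is even, then the play reaches $k$.
\end{lemma}

\begin{proof}
Suppose it does not. Each occurrence of $c$ causes an insertion, so there is a highest index $j$ that receives infinitely many insertions. From some date on, no priority exceeds $c$ and nothing is inserted above $j$. After the next insertion at $j$, entry $j$ stays defined and at most $c$. After the following occurrence of $c$ it equals $c$, by~\eqref{eq:above}. Now no further insertion at $j$ is possible: type I is excluded because the entry is even, and type II because no priority exceeds it. This contradicts the choice of $j$.
\end{proof}

For the converse, we count down.

\begin{definition}[Counter value~\cite{gij}]
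Let $\bin(f)=\sum_{j\in\even(f)}2^j$.
\end{definition}

\begin{lemma}[Countdown]\label{lem:down}
If $\bin(f_t)>0$, then there is a date $s<t$ such that $\bin(f_s)=\bin(f_t)-1$ and both $c_s$ and $\max(c_s,\ldots,c_{t-1})$ are even.
\end{lemma}

\begin{proof}
Let $j=\min\even(f_t)$. An index can enter the domain only through a type I insertion at that index, so there is a last date $s<t$ with a type I insertion at $j$. Then $c_s$ is even, and entry $j$ is defined in all of $f_{s+1},\ldots,f_t$.

Hence nothing is inserted above $j$ at dates $s,\ldots,t-1$, and $f_s$ and $f_t$ agree above $j$. Within $0\ldots j$, the set $\even(f_s)$ consists of $0,\ldots,j-1$, while $\even(f_t)$ consists of $j$ alone. Thus $\bin(f_t)-\bin(f_s)=2^j-(2^j-1)=1$.

Entry $j$ is set to $c_s$ at date $s$. At each date $r$ with $s<r<t$, it is either raised to $c_r$ by a type II insertion or left alone, in which case it is at least $c_r$ by~\eqref{eq:above}. Therefore
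\[
\max(c_s,\ldots,c_{t-1})=f_t(j),
\]
which is even.
\end{proof}

To pass from plays to strategies we use, as earlier proofs do, an immediate consequence of the positional determinacy of parity games~\cite{zielonka}.

\begin{lemma}\label{lem:pos}
If every positional strategy of Boris is consistent with some play won by Anke, then Anke wins the parity game.
\end{lemma}

\begin{corollary}\label{cor:converse}
If Anke can force the play to reach $k$, then she wins the parity game.
\end{corollary}

\begin{proof}
Fix a positional strategy $\tau$ of Boris. Some play consistent with $\tau$ reaches $k$. Index $k$ enters the domain by a type I insertion, so the final statistic $f_t$ has counter value $2^k$. Applying Lemma~\ref{lem:down} repeatedly gives dates $t_0<t_1<\dots<t_{2^k}=t$ such that, for each $i<2^k$, both $c_{t_i}$ and $\max(c_{t_i},\ldots,c_{t_{i+1}-1})$ are even.

Fewer than $2^k$ nodes have even priority, so $v_{t_a}=v_{t_b}$ for some $a<b<2^k$. The largest priority on the cycle from date $t_a$ to date $t_b$ is a maximum of even numbers. Following the play up to date $t_a$ and then repeating this cycle forever thus gives a play won by Anke. It is consistent with $\tau$, because $\tau$ is positional. Lemma~\ref{lem:pos} now applies.
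\end{proof}

This proves Theorem~\ref{theo:main}. Even the appeal to determinacy can be dropped, since Lemma~\ref{lem:pos} has a short direct proof by the edge-splitting argument of~\cite{gz,kopczynski}.

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
We use induction on the number of edges of the game $G$. If Boris never has a choice, Anke follows the play given by the hypothesis. Otherwise, split the edges leaving some node $v$ of Boris into two nonempty sets, and let $G_1$ and $G_2$ be the games in which only the first, respectively the second, set is available at $v$. Both inherit the hypothesis, so Anke wins them with strategies $\sigma_1$ and $\sigma_2$. If no play of $G_2$ consistent with $\sigma_2$ visits $v$, then $\sigma_2$ wins $G$. If one does, then continuing $\sigma_2$ after that visit gives a strategy $\sigma_2'$ that wins $G_2$ from $v$.

In that case Anke plays $G$ by keeping two auxiliary plays: $\pi_1$ in $G_1$, which starts at $v_0$ and follows $\sigma_1$, and $\pi_2$ in $G_2$, which starts at $v$ and follows $\sigma_2'$. Each move is appended to the active one, while the other waits at $v$. At first $\pi_1$ is active, and $\pi_i$ becomes active whenever Boris chooses at $v$ an edge of $G_i$. At least one of $\pi_1,\pi_2$ is infinite, and each infinite one has an even $\limsup$. The $\limsup$ of the actual play is the largest of these, so it is even.
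\end{proof}

\section{Time complexity of the algorithm}

This section is not needed for Theorem~\ref{theo:main}. It recovers the running times of~\cite[Theorem~12]{gij} by a shorter calculation. These bounds concern the present algorithm; polynomial-time algorithms based on other methods have recently been announced, see~\cite{comin} and the references there.

\paragraph*{Statistics games as reachability games}
Suppose the parity game has $n\geq2$ nodes and $m$ edges. Logarithms are in base $2$. Take $k=\lfloor\log n\rfloor+1$, so that $n<2^k\leq 2n$, and let $S$ be the number of statistics undefined at $k$. The statistics game is a reachability game on the pairs $(v_t,f_t)$ and one target, with at most $mS$ edges. Backward induction solves it from all nodes in time $O(mS)$, where, as in~\cite{gij}, an operation on a statistic has unit cost. Wherever Anke does not win, it gives Boris a strategy avoiding the target, and this strategy wins the parity game by Lemma~\ref{lem:reach}.

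The same $k$ and the same bound serve when the players take turns on a graph with $n$ nodes. If necessary, add $1$ to all priorities and exchange the players, which does not change $S$. Then at most $n$ of the $2n$ nodes of $V\times\{\text{Anke},\text{Boris}\}$ have even priority.

\paragraph*{Upper complexity bounds}
It remains to estimate $S$.

\begin{lemma}\label{lem:count}
For every real $y$ with $0<y<1$,
\[
S=\sum_{i=0}^{k}\binom ki\binom{i+M-1}{i}\leq(1+1/y)^k\,(1-y)^{-M}.
\]
\end{lemma}

\begin{proof}
The equality, which is in~\cite{gij}, holds because a statistic is determined by a set of $i$ indices and a multiset of $i$ priorities. Since $\binom{i+M-1}{i}y^i$ is one term of the power series of $(1-y)^{-M}$, we have $\binom{i+M-1}{i}\leq y^{-i}(1-y)^{-M}$. Now use the binomial theorem.
\end{proof}

\begin{theorem}[Gimbert and Ibsen-Jensen]
Consider a parity game with $n\geq2$ nodes, $m$ edges and priorities in $1\ldots M$, and let $h=1+M/\log n$. With unit-cost operations on statistics, the winner from every node can be computed within each of the following bounds:
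\begin{enumerate}
\item $O\bigl(mn^2\,2^M/\sqrt{M\log n}\bigr)$;
\item $O\bigl(mh\,n^{1+\log e+\log h}\bigr)$;
\item $O\bigl(mh\,n^{\log e+\log h}\bigr)$, if $M\geq\epsilon\log^2n$ for a fixed $\epsilon>0$;
\item $O\bigl(mn^{\log(3+2\sqrt2)}\bigr)=O(mn^{2.5431\ldots})$, if $M\leq\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first bound, the standard estimate $\binom ab=O(2^a/\sqrt a)$ gives
\[
S\leq\binom{k}{\lfloor k/2\rfloor}\sum_{i=0}^k\binom{i+M-1}{i}
=\binom{k}{\lfloor k/2\rfloor}\binom{k+M}{k}
=O\left(\frac{4^k\,2^M}{\sqrt{kM}}\right).
\]
For the next two, take $y=k/(k+M)$ in Lemma~\ref{lem:count}. As $\log n<k\leq1+\log n$,
\[
S\leq(2+M/k)^k(1+k/M)^M\leq(1+h)^ke^k\leq eh\,n^{\log e+\log h}\,(1+1/h)^k.
\]
The last factor is at most $2^k\leq2n$. If $M\geq\epsilon\log^2n$, then $h\geq\epsilon k/2$ and that factor is at most $e^{2/\epsilon}$.

Finally, if $M\leq\log n$ then $M\leq k$, and $y=\sqrt2-1$ gives
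\[
S\leq\left(\frac{2+\sqrt2}{2-\sqrt2}\right)^k=(3+2\sqrt2)^k=O\bigl(n^{\log(3+2\sqrt2)}\bigr).\qedhere
\]
\end{proof}

\end{document}
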